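\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Reg}{\mathsf{Regret}}
\newcommand{\Price}{\mathsf{Price}}
\newcommand{\Cert}{\mathsf{Cert}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\title{The Price of Differential Stability for Matrix Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-step differential stability is a relative of differential privacy that turns
the regret of an algorithm with one round of lookahead into a first-order regret
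bound. With $n$ experts, stability at level $\epsilon$ is compatible with
lookahead regret $(\log n)/\epsilon$. We ask what it costs when the losses are
$n\times n$ matrices, a generalization that leaves the minimax regret unchanged.
We determine the cost up to universal constants. It is $\sqrt n/\epsilon$ when
$n\epsilon^2\le1$, and $\log n/(\epsilon^2\log(1/\epsilon))$ otherwise. Both
rates are attained by efficient algorithms, and the lower bound also covers
approximate stability. We then determine the best first-order bound that the
stability method can prove when the best action has loss at most $L$. It is
$n^{1/4}\sqrt L$ for $L\ge n^{5/2}$, and $L^{3/5}$ times an explicit logarithmic
factor below that threshold, whereas regret $O(\sqrt{L\log n})$ is achievable.
Non-commutativity is thus free for regret but exponentially expensive for
stability.
\end{abstract}

\section{Introduction}

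Many regret analyses proceed in two steps. One shows that the algorithm would do
well if it could see each loss a round early, and then that seeing it early
would change little. Abernethy, Jung, Lee, McMillan and Tewari~\cite{AJLMT}
proposed measuring the change by the max-divergence of differential privacy (DP).
They called the resulting property \emph{one-step differential stability} and
showed that it yields first-order regret bounds for a wide range of problems.
For $n$ experts it gives the optimal bound $O(\sqrt{L_T^*\log n}+\log n)$, where
$L_T^*$ is the loss of the best expert.

The experts problem has a well-known matrix version, in which the learner plays
a unit vector and the losses are quadratic forms. It underlies online principal
component analysis (PCA) and algorithms for semidefinite programming. Matrix
multiplicative weights (MMW) solves it with the same first-order bound as in the
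diagonal case~\cite{TRW,WK,AK}. Guarantees carry over from vectors to matrices
so regularly that the phenomenon is known as the free matrix lunch~\cite{KKW}.
This suggests a question: \emph{is differential stability part of the free
lunch, and if not, what does it cost?}

Lower bounds for private PCA~\cite{CSS,KT} do not answer the question. One-step
stability limits only how fast probabilities decrease, so packing arguments do
not apply to it. Indeed, our algorithms beat the packing bound. Earlier work on
this notion supplies stable algorithms, and we know of none that identifies what
all stable algorithms must pay. Our contributions are the following.

\begin{itemize}
\item We find the \emph{price of stability for matrix experts}, up to universal
constants, in every dimension (Theorem~\ref{thm:price}). As $\epsilon\to0$, the
factor $\log n$ of the diagonal case becomes $\sqrt n$.

\item We give \emph{two optimal stable algorithms}. The first uses the Tsallis
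regularizer with exponent $1/2$ (Theorem~\ref{thm:tsallis}). The second adds a
decaying correction to MMW, which by itself is not stable at any level
(Theorem~\ref{thm:mmw}).

\item We find the \emph{best first-order bound obtainable from the key lemma
of}~\cite{AJLMT}, again up to universal constants (Theorem~\ref{thm:cert}). It
must carry either a factor $n^{1/4}$ or the exponent $3/5$ in place of $1/2$.

\item We show that the factor $d^{1/4}$ in the online convex optimization bound
of~\cite{AJLMT} \emph{cannot be removed by any choice of stable algorithm}. This
holds even for least squares, where dimension-free bounds exist
(Corollary~\ref{cor:oco}).
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of
a matrix. The Frobenius norm is $\|\cdot\|_F$, the matrix inner product is
$\langle A,B\rangle=\tr(A^\top B)$, and $\preceq$ is the positive semidefinite
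order. A \emph{density matrix} is a real symmetric $\rho\succeq0$ of trace one.
The relative entropy of positive definite density matrices is
$S(\rho\|\sigma)=\tr\rho(\log\rho-\log\sigma)\ge0$. The integral of $f$ under a
measure $\mu$ is $\mu(f)$. Logarithms are natural, $n\ge2$ throughout, and
asymptotic notation hides only universal constants. Complete proofs are in the
appendices.

\subsection{Online learning with matrices}

In the \emph{matrix experts problem}, an oblivious adversary fixes symmetric
$n\times n$ matrices $\ell_1,\dots,\ell_T$ with $0\preceq\ell_t\preceq I$. In
round $t$ the learner plays a unit vector $x\in\RR^n$, pays
$\ell_t(x)=x^\top\ell_tx$, and observes $\ell_t$. The cumulative loss matrix is
$L_t=\ell_1+\dots+\ell_t$, and the best fixed action pays
$L_T^*=\lambda_{\min}(L_T)$. Diagonal losses give the ordinary experts problem.

An algorithm $\cA$ maps each history to a distribution $\mu_t=\cA(\ell_{1:t})$
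on the sphere, with $\mu_0$ corresponding to the empty history. Its expected
regret and its \emph{lookahead regret} are
\[
\Reg_T=\sum_{t=1}^T\mu_{t-1}(\ell_t)-L_T^*,
\qquad
\Reg_T^+=\sum_{t=1}^T\mu_t(\ell_t)-L_T^*.
\]
The second quantity is the expected regret of the fictitious algorithm $\cA^+$
in~\cite{AJLMT}.

\subsection{One-step differential stability and its price}

\begin{definition}[One-step differential stability~\cite{AJLMT}]
An algorithm is \emph{$(\epsilon,\delta)$-stable} if, for every history
$\ell_{1:t}$ and every measurable set $B$ of actions,
\[
\mu_{t-1}(B)\le e^\epsilon\mu_t(B)+\delta.
\]
It is \emph{$\epsilon$-stable} if this holds with $\delta=0$.
\end{definition}

This is the property called DiffStable($D_\infty^\delta$) at level $\epsilon$
in~\cite{AJLMT}. Lemma~3.1 of that paper shows that, for losses in $[0,1]$ and
$\epsilon\le1$, every $(\epsilon,\delta)$-stable algorithm satisfies
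\begin{equation}
\label{eq:lens}
\Reg_T\le2\epsilon L_T^*+3\max\{\Reg_T^+,0\}+\delta T.
\end{equation}
(We have made the positive part explicit.) Two quantities describe how much can
be extracted from this inequality.

\begin{definition}[Price of stability and best certificate]
The \emph{price of stability} is
\[
\Price_n(\epsilon,\delta)
=\inf_{\cA\ (\epsilon,\delta)\text{-stable}}\ \sup_{T,\ \ell_{1:T}}\Reg_T^+.
\]
For a scalar loss budget $L$, the \emph{best certificate} is
\[
\Cert_{n,T}(L)
=\inf_{\substack{\epsilon\in[0,1],\ \delta\ge0\\
\cA\ (\epsilon,\delta)\text{-stable}}}\
\sup_{\ell_{1:T}:\,L_T^*\le L}
\Big(2\epsilon L_T^*+3\max\{\Reg_T^+,0\}+\delta T\Big).
\]
\end{definition}

In the second definition, the algorithm and both stability parameters may depend
on $n$, $T$ and $L$. For diagonal losses, exponential weights with learning rate
$\epsilon$ is $\epsilon$-stable and has lookahead regret at most
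$(\log n)/\epsilon$. The best certificate in that case is therefore
$O(\sqrt{L\log n}+\log n)$.

\section{Stable algorithms}
\label{sec:upper}

We first reduce stability to a matrix inequality. We then give two ways of
satisfying it, one for low dimension and one for high dimension.

\subsection{Key lemma}

Expected losses depend on $\mu_t$ only through the density matrix
$\mu_t(xx^\top)$. Because stability is one-sided, these matrices also decide
whether a stable implementation exists.

\begin{lemma}[Lifting]
\label{lem:lift}
Let $\epsilon>0$, and let a rule assign a density matrix $\rho_t$ to each history
$\ell_{1:t}$. There is an $\epsilon$-stable algorithm with
$\mu_t(xx^\top)=\rho_t$ for all histories if and only if
\begin{equation}
\label{eq:order}
\rho_t\succeq e^{-\epsilon}\rho_{t-1}
\qquad\text{for all histories.}
\end{equation}
\end{lemma}

The algorithm keeps its current vector with probability $e^{-\epsilon}$.
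Otherwise it draws an eigenvector of $\rho_t-e^{-\epsilon}\rho_{t-1}$, with
probability proportional to the eigenvalue. This resembles the shrinking
dartboard of Geulen, V\"ocking and Winkler~\cite{GVW}, except that the coin
depends on neither the losses nor the current action. Condition~\eqref{eq:order}
is a bound on the max-relative entropy of Datta~\cite{Datta}.

MMW violates~\eqref{eq:order} for every finite $\epsilon$, already when $n=2$.
Consider any rule that commutes with the cumulative loss and puts weight $w(g)$
on its worse eigenvector when the eigenvalue gap is $g$. Let
$L_{t-1}=\mathrm{diag}(0,g)$, and let all entries of $\ell_t$ be $1/2$. The worse
eigenvector $v$ of $L_t$ has $v_1^2\sim1/(4g^2)$ as $g\to\infty$, and
\[
v^\top\rho_{t-1}v\ge(1-w(g))\,v_1^2,
\qquad
v^\top\rho_tv=w\big(\sqrt{g^2+1}\big).
\]
Stability therefore fails whenever $w(g)=o(g^{-2})$. This rules out exponential
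weights. It also rules out the Tsallis regularizers with exponent
$\alpha\in(1/2,1)$, whose weights decay like $g^{-1/(1-\alpha)}$.

\subsection{Low dimension: the Tsallis regularizer}

The boundary case $\alpha=1/2$ is stable in every dimension. Put
\begin{equation}
\label{eq:tsallis}
\rho_t=(\eta L_t-\lambda_tI)^{-2},
\end{equation}
where $\lambda_t<\lambda_{\min}(\eta L_t)$ is the unique number for which
$\tr\rho_t=1$.

\begin{theorem}[Stability via the Tsallis regularizer]
\label{thm:tsallis}
For any $\epsilon>0$, the rule~\eqref{eq:tsallis} with $\eta=\epsilon/2$ lifts to
an $\epsilon$-stable algorithm with $\Reg_T^+\le4\sqrt n/\epsilon$.
\end{theorem}

\begin{proof}[Proof Sketch]
The matrix $A_t=\eta L_t-\lambda_tI$ is at least $I$ and moves by at most $\eta$
in operator norm. Hence $\|A_tv\|\le(1+\eta)\|A_{t-1}v\|$ for all $v$. Squaring
and inverting gives~\eqref{eq:order}. The regret bound follows from the
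be-the-leader lemma.
\end{proof}

The regularizer goes back to Audibert and Bubeck~\cite{AB}. Its matrix
form~\eqref{eq:tsallis} was used for spectral sparsification by Allen-Zhu, Liao
and Orecchia~\cite{ALO}. In~\cite{AJLMT}, Tsallis regularizers are needed only
under bandit feedback. Here one of them is the optimal choice under full
information.

\begin{remark}
No purely private mechanism matches Theorem~\ref{thm:tsallis}. Pure DP also gives
the reverse inequality $\mu_t\le e^\epsilon\mu_{t-1}$, which allows the packing
argument of~\cite{CSS,KT}. By averaging the spherical cap bound, some unit vector
$v$ has $\mu_0\{x:\langle x,v\rangle^2\ge1/2\}\le2e^{-n/4}$. Repeat the loss
$I-vv^\top$. For $n\ge12$, the lookahead loss is at least $1/4$ in each round
$t\le n/(8\epsilon)$, while $L_T^*=0$. For $\epsilon\le1$, privacy thus costs
$\Omega(n/\epsilon)$.
\end{remark}

\subsection{High dimension: correcting multiplicative weights}

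The Tsallis rule holds spare mass in all $n$ directions, so that it can rotate
into any of them. When $n$ is large, it is cheaper to run MMW and to add mass
only where a rotation has just taken place. The next lemma splits a step of MMW
into a multiplicative part, which is already stable, and a small residual $E$.

\begin{lemma}[Splitting a step]
\label{lem:split}
Let $\rho,\sigma$ be positive definite density matrices, and put
$\Delta=\log\rho-\log\sigma$. Let $\Lambda\ge2$ and $a=e^{-\Lambda}$. The equation
\begin{equation}
\label{eq:sylvester}
\sigma E+aE\rho=a(\rho-\sigma)\rho^{1/2}
\end{equation}
has a unique solution $E$. Moreover, $\rho^{1/2}=\sigma^{1/2}V+E$ for a real
matrix $V$, and
\[
\|V-I\|\le\tfrac12e^{\Lambda/2}\|\Delta\|,
\qquad
\|E\|_F^2\le\min\Big\{\frac6\Lambda S(\rho\|\sigma),\
\frac4{\Lambda^2}\tr(\rho\Delta^2)\Big\}.
\]
\end{lemma}

The proof expands in both eigenbases at once, as Nussbaum and Szko\l{}a~\cite{NS}
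do. It bounds $V$ by a Fourier integral, in the manner of Bhatia, Davis and
McIntosh~\cite{BDM}. Algorithm~\ref{alg:mmw} absorbs the residuals into a
correction term that decays geometrically. Each round requires only a constant
number of eigendecompositions and matrix products.

\begin{algorithm}[t]
\caption{Corrected matrix multiplicative weights}
\label{alg:mmw}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Stability level $\epsilon$, learning rate $\eta$
\STATE Set $\Lambda=\frac12\log(1/\epsilon)$, $b=\epsilon/5$,
$\rho_0=\hat\rho_0=I/n$, $C_0=0$
\FOR{$t=1,2,\dots$}
\STATE \textbf{Sampling:} Play from the lifting of $\hat\rho_{t-1}$
(Lemma~\ref{lem:lift}) and observe $\ell_t$
\STATE \textbf{Weights:} $\rho_t=e^{-\eta L_t}/\tr e^{-\eta L_t}$
\STATE \textbf{Residual:} Let $E_t$ solve~\eqref{eq:sylvester} with
$\rho=\rho_t$ and $\sigma=\rho_{t-1}$
\STATE \textbf{Correction:} $C_t=(1-3b)C_{t-1}+E_tE_t^\top/b$
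\STATE \textbf{Normalization:} $\hat\rho_t=(\rho_t+C_t)/(1+\tr C_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Stability via corrected MMW]
\label{thm:mmw}
Let $0<\epsilon\le1/100$. Algorithm~\ref{alg:mmw} is $\epsilon$-stable with
either of the following learning rates.
\begin{enumerate}
\item With $\eta=\epsilon^2\Lambda/50$, it has
$\displaystyle\Reg_T^+\le\frac{100\log n}{\epsilon^2\log(1/\epsilon)}$.
\item With $\eta=\epsilon^{3/2}\Lambda/10$, it has
$\displaystyle\Reg_T^+\le\epsilon L_T^*
+\frac{21\log n}{\epsilon^{3/2}\log(1/\epsilon)}$.
\end{enumerate}
\end{theorem}

Although a correction is added in every round, the first bound does not grow
with $T$. With lookahead, MMW gains $S(\rho_t\|\rho_{t-1})/\eta$ from each move.
By Lemma~\ref{lem:split}, that gain pays for the residual over its whole
lifetime.

\section{Limits of stability}
\label{sec:lower}

All three bounds of Section~\ref{sec:upper} are matched by one family of loss
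sequences.

\subsection{A hard instance}

\begin{proposition}[Lower bound for stable algorithms]
\label{prop:hard}
Let $k,m,d$ be positive integers such that
\[
(d+1)^k\le n,\qquad
m\epsilon\le\frac1{40\sqrt d},\qquad
m\delta\le\frac1{200d}.
\]
Every $(\epsilon,\delta)$-stable algorithm has $\Reg_T^+\ge kmd/80$ on some loss
sequence of length $T=kmd^2$.
\end{proposition}

\begin{proof}[Proof Sketch]
Take $k=m=1$ and use coordinates $x_0,\dots,x_d$. There are $d$ phases of $d$
rounds each. Up to shifting and scaling, a loss in phase $i$ is
$\pm2c\,x_0x_i+x_i^2$, with a random sign and an amplitude $c$ that tapers over
the phase. A fixed vector can spread itself over all $d$ directions and earn
$\Omega(d)$ from the fluctuations of the signs. The learner sees each sign in
advance, but can move only $\epsilon$ of its mass to exploit it. Mass placed at
$|x_i|=z$ earns at most $2z$ once and then pays $z^2$ for about $1/\epsilon$
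rounds. The net gain is $O(\epsilon^2)$ per round, which is too little.
Repeating each loss gives the factor $m$, and tensor products give the factor $k$.
\end{proof}

Repeated random losses are a standard device in lower bounds for learning with
few switches~\cite{GVW,AT,SK}. The additional ingredient here is the term
$x_i^2$, which charges the learner for mass that it cannot withdraw. The
proposition also holds for ordinary regret: apply it to the stable algorithm
$\ell_{1:t}\mapsto\cA(\ell_{1:t-1})$.

\subsection{The price of stability}

\begin{theorem}[Price of stability for matrix experts]
\label{thm:price}
Let $0<\epsilon\le1/100$ and
$0\le\delta\le\frac\epsilon5\max\{\epsilon,n^{-1/2}\}$. Then
\[
\Price_n(\epsilon,\delta)=
\begin{cases}
\Theta\Big(\dfrac{\sqrt n}{\epsilon}\Big)
&\text{if }n\epsilon^2\le1,\\[3mm]
\Theta\Big(\dfrac{\log n}{\epsilon^2\log(1/\epsilon)}\Big)
&\text{if }n\epsilon^2\ge1.
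\end{cases}
\]
\end{theorem}

A stable algorithm can thus retain the dependence on $\epsilon$ from the diagonal
case, or the dependence on $n$, but not both. The upper bounds use $\delta=0$, so
the slack $\delta$ is worth only a constant factor throughout the stated range.
This contrasts with private PCA, where a small $\delta$ improves the dependence
on the dimension polynomially~\cite{DTTZ}.

In the first regime, our losses are rank-two perturbations of $I/2$. They belong
to the dense version of online PCA in the terminology of~\cite{KW}. We do not
determine the price when the gains $I-\ell_t$ are required to have rank one.

\subsection{First-order bounds}

Theorem~\ref{thm:price} does not by itself settle what~\eqref{eq:lens} can prove.
The lookahead regret may be smaller on sequences of small loss, and $\delta$ may
be chosen freely. The next theorem allows for both.

\begin{theorem}[Best first-order bound via stability]
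\label{thm:cert}
Let $L\ge\log n$ be an integer and let $T\ge200L^2$. Then
\[
\Cert_{n,T}(L)=
\begin{cases}
\Theta\big(n^{1/4}\sqrt L\big)
&\text{if }L\ge n^{5/2},\\[2mm]
\Theta\bigg(L^{3/5}\Big(\dfrac{\log n}{\log(eL/\log n)}\Big)^{2/5}\bigg)
&\text{if }L\le n^{5/2}.
\end{cases}
\]
The upper bounds hold for every $T$ and use $\delta=0$.
\end{theorem}

For comparison, Corollary~3.3 of~\cite{AJLMT}, applied in the space of symmetric
matrices, gives $n^{3/4}\sqrt L$ up to logarithms. The matrix-specific analysis
of Gaussian perturbations by Kot\l{}owski and Warmuth~\cite{KW} gives the
zero-order bound $O(\sqrt{nT})$. Our stable algorithms improve on both. They do
not reach the $O(\sqrt{L\log n})$ regret of the unstable MMW algorithm~\cite{WK},
and the theorem shows that no application of~\eqref{eq:lens} can.

\subsection{Online convex optimization}

For convex losses on $\RR^d$ whose Hessians have rank at most one, Theorem~3.2
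of~\cite{AJLMT} gives regret $d^{1/4}\sqrt{L_T^*}$, up to logarithms, by Gaussian
objective perturbation. One might hope to remove the dimension by substituting a
better mechanism. Our hard instance shows that this is impossible.

\begin{corollary}[Least squares]
\label{cor:oco}
Let the actions be the points of the ball of radius $1/2$ in $\RR^d$. Let the
losses be $\frac14(\langle z,x\rangle-y)^2$ with $\|z\|\le1$ and $|y|\le1$. For
integers $L\ge d^{5/2}$ and $T\ge200L^2$, the best certificate for this problem
is $\Omega(d^{1/4}\sqrt L)$.
\end{corollary}

Sakaue~\cite{Sakaue} recently proved that the minimax small-loss regret for
\emph{general} Lipschitz convex losses on the ball is
$\Theta(\sqrt d+d^{1/4}\sqrt L)$. For that class, the factor $d^{1/4}$ is inherent
in the problem. The losses in Corollary~\ref{cor:oco} are smooth and nonnegative
on all of $\RR^d$, so gradient descent has regret $O(\sqrt L+1)$ on
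them~\cite{SST}. Here the factor $d^{1/4}$ comes entirely from the stability
method.

\appendix

\section{Proofs for Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:lift}}

Suppose the algorithm is $\epsilon$-stable. Then $\mu_t-e^{-\epsilon}\mu_{t-1}$
is a nonnegative measure, and integrating $xx^\top$ against it
gives~\eqref{eq:order}.

For the converse, note that every density matrix is the second moment of a
distribution on the sphere: choose from an orthonormal eigenbasis, using the
eigenvalues as probabilities. Let $\mu_0$ be such a distribution for $\rho_0$.
By~\eqref{eq:order},
\[
\frac{\rho_t-e^{-\epsilon}\rho_{t-1}}{1-e^{-\epsilon}}
\]
is a density matrix. Let $\nu_t$ be such a distribution for it, and set
$\mu_t=e^{-\epsilon}\mu_{t-1}+(1-e^{-\epsilon})\nu_t$. Then
$\mu_t\ge e^{-\epsilon}\mu_{t-1}$, and $\mu_t(xx^\top)=\rho_t$ by induction. \qed

\subsection{Proof of Theorem~\ref{thm:tsallis}}

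The function $\lambda\mapsto\tr(\eta L_t-\lambda I)^{-2}$ increases from $0$ to
$\infty$ on $(-\infty,\lambda_{\min}(\eta L_t))$, so $\lambda_t$ is well defined.
Put $A_t=\eta L_t-\lambda_tI$. Since $A_t\succ0$ and $\tr A_t^{-2}=1$, we have
$A_t\succeq I$.

By Weyl's inequalities, each ordered eigenvalue of $\eta L_t$ exceeds the
corresponding eigenvalue of $\eta L_{t-1}$ by an amount in $[0,\eta]$. Hence
$\lambda_t-\lambda_{t-1}\in[0,\eta]$, and
\[
\|A_t-A_{t-1}\|=\|\eta\ell_t-(\lambda_t-\lambda_{t-1})I\|\le\eta.
\]
For every vector $v$,
\[
\|A_tv\|\le\|A_{t-1}v\|+\eta\|v\|\le(1+\eta)\|A_{t-1}v\|.
\]
Thus $A_t^2\preceq(1+\eta)^2A_{t-1}^2$. Inversion reverses the order, so
$\rho_t\succeq(1+\eta)^{-2}\rho_{t-1}\succeq e^{-\epsilon}\rho_{t-1}$, and
Lemma~\ref{lem:lift} applies.

Let $F(\rho)=-(2/\eta)\tr\rho^{1/2}$, a convex function. The gradient of
$\langle L_t,\rho\rangle+F(\rho)$ at $\rho_t$ is $(\lambda_t/\eta)I$, so $\rho_t$
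minimizes this function over density matrices. Call the minimum $G_t$. We use the
be-the-leader argument~\cite{KV}. We have
$G_t-G_{t-1}\ge\langle\ell_t,\rho_t\rangle$, and therefore
\[
\sum_{t=1}^T\langle\ell_t,\rho_t\rangle
\le G_T-G_0
\le L_T^*-\frac2\eta+\frac{2\sqrt n}\eta
\le L_T^*+\frac{4\sqrt n}\epsilon.
\]
This is the claimed bound. \qed

\subsection{Proof of Lemma~\ref{lem:split}}

Write $\rho=\sum_ip_iP_i$ and $\sigma=\sum_jq_jQ_j$, using rank-one orthogonal
projections. Put
\[
x_{ij}=\log(p_i/q_j),\qquad c_{ij}=\tr(P_iQ_j).
\]
The matrix $(c_{ij})$ is doubly stochastic. The products $Q_jP_i$ sum to $I$,
are pairwise orthogonal in the Frobenius inner product, and satisfy
$\|Q_jP_i\|_F^2=c_{ij}$.

Multiplying~\eqref{eq:sylvester} by $Q_j$ on the left and $P_i$ on the right
shows that it is equivalent to
\[
(q_j+ap_i)\,Q_jEP_i=a(p_i-q_j)\sqrt{p_i}\,Q_jP_i
\qquad\text{for all }i,j.
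\]
Its unique solution is therefore
\[
E=\sum_{i,j}\sqrt{p_i}\,r(x_{ij})\,Q_jP_i,
\qquad
r(x)=\frac{a(e^x-1)}{1+ae^x}.
\]
Define
\[
V=\sum_{i,j}\varphi(x_{ij})\,Q_jP_i,
\qquad
\varphi(x)=e^{x/2}(1-r(x))
=\frac{(1+a)e^{x/2}}{1+ae^x}
=\frac{\cosh(\Lambda/2)}{\cosh((x-\Lambda)/2)}.
\]
Since $\sqrt{q_j}\,e^{x_{ij}/2}=\sqrt{p_i}$, we have
$\sigma^{1/2}V+E=\sum_{i,j}\sqrt{p_i}\,Q_jP_i=\rho^{1/2}$.

\paragraph{The multiplicative part.}
We use the Fourier identity
\[
\frac1{\cosh(y/2)}=\int_\RR\frac{e^{\mathrm isy}}{\cosh(\pi s)}\,ds.
\]
Because $\sum_{i,j}e^{\mathrm isx_{ij}}Q_jP_i=\sigma^{-\mathrm is}\rho^{\mathrm is}$
and $\varphi(0)=1$, it gives
\[
V-I=\cosh(\Lambda/2)\int_\RR
\frac{e^{-\mathrm is\Lambda}\,(\sigma^{-\mathrm is}\rho^{\mathrm is}-I)}
{\cosh(\pi s)}\,ds.
\]
The derivative of $\sigma^{-\mathrm is}\rho^{\mathrm is}$ in $s$ is
$\mathrm i\,\sigma^{-\mathrm is}\Delta\rho^{\mathrm is}$, whose norm is
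$\|\Delta\|$. Hence $\|\sigma^{-\mathrm is}\rho^{\mathrm is}-I\|\le|s|\,\|\Delta\|$.
The bound on $V-I$ now follows from $\cosh(\Lambda/2)\le e^{\Lambda/2}$ and
\[
\int_\RR\frac{|s|}{\cosh(\pi s)}\,ds
\le4\int_0^\infty se^{-\pi s}\,ds=\frac4{\pi^2}<\frac12.
\]

\paragraph{The residual.}
We claim that
\begin{equation}
\label{eq:r}
|r(x)|\le\min\{1,\ 2|x|/\Lambda\}.
\end{equation}
The bound $|r|\le1$ is immediate, and it implies the other bound when
$x\ge\Lambda/2$. When $x\le\Lambda/2$,
\[
|r(x)|\le a|e^x-1|\le e^{-\Lambda/2}|x|\le2|x|/\Lambda.
\]
This proves~\eqref{eq:r}. Since
$\Delta\rho^{1/2}=\sum_{i,j}\sqrt{p_i}\,x_{ij}Q_jP_i$, we obtain
\[
\|E\|_F^2=\sum_{i,j}c_{ij}p_i\,r(x_{ij})^2
\le\frac4{\Lambda^2}\sum_{i,j}c_{ij}p_ix_{ij}^2
=\frac4{\Lambda^2}\tr(\rho\Delta^2).
\]

For the entropy bound, let $\psi(x)=x-1+e^{-x}$. Double stochasticity gives
\[
S(\rho\|\sigma)=\sum_{i,j}c_{ij}p_ix_{ij}=\sum_{i,j}c_{ij}p_i\,\psi(x_{ij}).
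\]
For $x\le0$ we have $\psi(x)\ge x^2/2$. On $(0,\infty)$, the ratio
$\psi(x)/x^2=\int_0^1(1-s)e^{-sx}ds$ decreases, the ratio $\psi(x)/x$ increases
by convexity, and $\psi(1)=1/e$. So $\psi(x)\ge\min\{x^2,|x|\}/e$ for all $x$.
By~\eqref{eq:r} and $\Lambda\ge2$,
\[
r(x)^2\le\min\Big\{\frac{4x^2}{\Lambda^2},\frac{2|x|}\Lambda\Big\}
\le\frac2\Lambda\min\{x^2,|x|\}\le\frac6\Lambda\psi(x).
\]
Summing with weights $c_{ij}p_i$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:mmw}}

Since $\epsilon\le1/100$, we have $\Lambda\ge2$. Also
$\epsilon^{1/4}\Lambda=\Lambda e^{-\Lambda/2}\le1$, so both learning rates satisfy
$\eta\le\epsilon^{5/4}/5\le b$.

Let $Z_t=\tr e^{-\eta L_t}$ and $\kappa_t=\log(Z_{t-1}/Z_t)$. Weyl's inequalities
give $\kappa_t\in[0,\eta]$. From $Z_0=n$ and $Z_T\ge e^{-\eta L_T^*}$ we get
\begin{equation}
\label{eq:kappa}
\sum_{t=1}^T\kappa_t\le\eta L_T^*+\log n.
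\end{equation}
Put
\[
\Delta_t=\log\rho_t-\log\rho_{t-1}=\kappa_tI-\eta\ell_t,
\qquad
S_t=S(\rho_t\|\rho_{t-1})=\kappa_t-\eta\langle\ell_t,\rho_t\rangle\ge0.
\]
Then $\|\Delta_t\|\le\eta$. By Lemma~\ref{lem:split},
$\rho_t^{1/2}-E_t=\rho_{t-1}^{1/2}V_t$, where
\[
\|V_t-I\|\le\tfrac12\epsilon^{-1/4}\eta\le b,
\qquad
\|E_t\|_F^2\le4\eta^2/\Lambda^2\le b^2.
\]

\paragraph{Stability.}
We have $V_tV_t^\top\succeq(1-b)^2I$, and so
\[
(1-b)^2\rho_{t-1}
\preceq(\rho_t^{1/2}-E_t)(\rho_t^{1/2}-E_t)^\top
\preceq(1+b)\big(\rho_t+E_tE_t^\top/b\big).
\]
The second step is the vector inequality
$\|u-u'\|^2\le(1+b)\|u\|^2+(1+1/b)\|u'\|^2$. Let $M_t=\rho_t+C_t$. Since
$(1-b)^2/(1+b)\ge1-3b$,
\[
M_t=\rho_t+E_tE_t^\top/b+(1-3b)C_{t-1}\succeq(1-3b)M_{t-1}.
\]
Moreover $\tr M_t\le\tr M_{t-1}+b\le(1+b)\tr M_{t-1}$. Hence
\[
\hat\rho_t\succeq\frac{1-3b}{1+b}\,\hat\rho_{t-1}
\succeq\Big(1-\frac{4\epsilon}5\Big)\hat\rho_{t-1}
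\succeq e^{-\epsilon}\hat\rho_{t-1}.
\]
Lemma~\ref{lem:lift} shows that the algorithm is well defined and
$\epsilon$-stable.

\paragraph{Regret.}
Since $0\preceq\ell_t\preceq I$ and $C_t\succeq0$, we have
$\langle\ell_t,\hat\rho_t\rangle\le\langle\ell_t,\rho_t\rangle+\tr C_t$. Summing
the geometric series in the definition of $C_t$ gives
$\sum_t\tr C_t\le\sum_t\|E_t\|_F^2/(3b^2)$. Using
$\langle\ell_t,\rho_t\rangle=(\kappa_t-S_t)/\eta$ and~\eqref{eq:kappa}, we obtain
\begin{equation}
\label{eq:master}
\Reg_T^+\le\frac{\log n}\eta-\frac1\eta\sum_{t=1}^TS_t
+\frac{25}{3\epsilon^2}\sum_{t=1}^T\|E_t\|_F^2.
\end{equation}

\textbf{Part 1:} Lemma~\ref{lem:split} gives $\|E_t\|_F^2\le6S_t/\Lambda$. The
last term of~\eqref{eq:master} is then at most
$\frac{50}{\epsilon^2\Lambda}\sum_tS_t=\frac1\eta\sum_tS_t$. This leaves
$(\log n)/\eta$, which is the stated bound.

\textbf{Part 2:} From $\ell_t^2\preceq\ell_t$ and
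$0\le\eta\langle\ell_t,\rho_t\rangle\le\kappa_t\le\eta$, we get
\[
\tr(\rho_t\Delta_t^2)\le\kappa_t^2+\eta^2\langle\ell_t,\rho_t\rangle
\le2\eta\kappa_t.
\]
So $\|E_t\|_F^2\le8\eta\kappa_t/\Lambda^2$. By~\eqref{eq:kappa}, the last term
of~\eqref{eq:master} is at most
\[
\frac{200\eta^2}{3\epsilon^2\Lambda^2}\Big(L_T^*+\frac{\log n}\eta\Big)
=\frac{2\epsilon}3\Big(L_T^*+\frac{\log n}\eta\Big).
\]
Thus $\Reg_T^+\le\epsilon L_T^*+(1+\epsilon)(\log n)/\eta$. Substituting
$1/\eta=20/(\epsilon^{3/2}\log(1/\epsilon))$ gives the stated bound. \qed

\section{Proofs for Section~\ref{sec:lower}}

The lower bounds use only the following consequence of
$(\epsilon,\delta)$-stability:
\begin{equation}
\label{eq:weak}
\mu_t(B)\ge(1-\epsilon)\mu_{t-1}(B)-\delta
\qquad\text{for all measurable }B.
\end{equation}

\subsection{A single phase}

\begin{lemma}
\label{lem:phase}
Let $h,q$ be bounded measurable functions on an action set, with $|h|\le1$ and
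$h^2\le4q$. Let $s_1,\dots,s_d$ be uniform random signs, and put
$c_r=(d+1-r)/d$. Let $\mu_0,\dots,\mu_d$ be random probability measures that
satisfy~\eqref{eq:weak} with $0\le\epsilon\le1$, and suppose that each
$\mu_{r-1}$ is independent of $s_r$. Then
\[
\EE\sum_{r=1}^d\mu_r(c_rs_rh+q)\ge-(d\epsilon^2+\epsilon+4d\delta).
\]
\end{lemma}

\begin{proof}
Let $\alpha=\epsilon+1/d\le2$ and $f=\min\{1,q/\alpha\}$. Then
\[
|h|\le\min\{1,2\sqrt q\}\le\min\{1,\alpha+q/\alpha\}\le\alpha+f.
\]
So $\phi_r=s_rh+\alpha+f$ takes values in $[0,4]$. Integrating~\eqref{eq:weak}
over its superlevel sets gives
\[
\mu_r(\phi_r)\ge(1-\epsilon)\mu_{r-1}(\phi_r)-4\delta.
\]
Write $F_r=\EE\mu_r(f)\ge0$. By independence, $\EE[s_r\mu_{r-1}(h)]=0$. Taking
expectations therefore yields
\[
\EE\mu_r(s_rh)\ge-\epsilon\alpha-4\delta-F_r+(1-\epsilon)F_{r-1}.
\]
Multiply by $c_r\in[0,1]$ and sum over $r$. With $c_{d+1}=0$, and after dropping
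the nonnegative term in $F_0$,
\[
\EE\sum_{r=1}^d\mu_r(c_rs_rh)
\ge-d(\epsilon\alpha+4\delta)
-\sum_{r=1}^d\big(c_r-(1-\epsilon)c_{r+1}\big)F_r.
\]
Finally, $c_r-(1-\epsilon)c_{r+1}=1/d+\epsilon c_{r+1}\le\alpha$ and
$\alpha F_r\le\EE\mu_r(q)$. Since $d\epsilon\alpha=d\epsilon^2+\epsilon$, the
lemma follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hard}}

We prove the statement for every algorithm that satisfies~\eqref{eq:weak}.

\paragraph{The case $m=1$.}
Identify the first $(d+1)^k$ coordinates of $\RR^n$ with
$(\RR^{d+1})^{\otimes k}$, and let $e_0,\dots,e_d$ be the standard basis of
$\RR^{d+1}$. For $1\le j\le k$ and $1\le i\le d$, define matrices $H_{ji}$ and
$\Pi_{ji}$ as follows. On the $j$th tensor factor they act as
$e_0e_i^\top+e_ie_0^\top$ and $e_ie_i^\top$, respectively. On the other factors
they act as the identity, and on the remaining coordinates of $\RR^n$ they
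vanish. Both have norm one.

For a unit vector $x$, let $x^{(0)}$ and $x^{(i)}$ be its slices with $j$th index
equal to $0$ and $i$. The functions
\[
h(x)=x^\top H_{ji}x=2\langle x^{(0)},x^{(i)}\rangle,
\qquad
q(x)=x^\top\Pi_{ji}x=\|x^{(i)}\|^2
\]
satisfy $|h|\le1$ and $h^2\le4q$.

The sequence has one phase of $d$ rounds for each pair $(j,i)$. The loss in round
$r$ of that phase is
\[
\tfrac12I+\tfrac14G_{jir},
\qquad
G_{jir}=c_rs_{jir}H_{ji}+\Pi_{ji},
\]
where the $s_{jir}$ are independent uniform signs. Since $\|G_{jir}\|\le2$, these
losses are admissible. The lookahead regret is one quarter of the lookahead
regret measured with the forms $G_{jir}$. By Lemma~\ref{lem:phase}, the learner's
expected total on these forms is at least
\begin{equation}
\label{eq:learner}
-kd\,(d\epsilon^2+\epsilon+4d\delta)
\ge-kd\Big(\frac1{1600}+\frac1{40}+\frac1{50}\Big)\ge-\frac{kd}{20}.
\end{equation}

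For the comparator, let $Y_{ji}=\sum_rc_rs_{jir}$. We have
$\EE Y_{ji}^2=\sum_rc_r^2\ge d/3$ and $\EE Y_{ji}^4\le3(\EE Y_{ji}^2)^2$. By
H\"older's inequality,
\[
\EE|Y_{ji}|\ge\frac{(\EE Y_{ji}^2)^{3/2}}{(\EE Y_{ji}^4)^{1/2}}
\ge\frac{\sqrt d}3.
\]
With the convention $\operatorname{sgn}(0)=1$, define the unit vectors
\[
v_j=\frac1{\sqrt d}\sum_{i=1}^d\operatorname{sgn}(Y_{ji})\,e_i,
\qquad
x^*=\bigotimes_{j=1}^k\frac{3e_0-v_j}{\sqrt{10}}.
\]
The total of $x^*$ in phase $(j,i)$ is
\[
\sum_{r=1}^d(x^*)^\top G_{jir}\,x^*
=-\frac{6|Y_{ji}|}{10\sqrt d}+\frac1{10},
\]
which has expectation at most $-1/10$. Together with~\eqref{eq:learner}, this
shows that the expected lookahead regret is at least
$\frac14(\frac1{10}-\frac1{20})kd=kd/80$. Some fixed choice of signs attains at
least this value.

\paragraph{General $m$.}
Given $\cA$, define an algorithm $\cA'$ as follows. On input $\ell_{1:t}$, feed
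$\cA$ the sequence in which each loss is repeated $m$ times, and let
$\mu_0,\dots,\mu_{mt}$ be its distributions. Output
\[
\mu'_0=\mu_0,
\qquad
\mu'_t=\frac1m\sum_{r=1}^m\mu_{m(t-1)+r}\quad(t\ge1).
\]
Iterating~\eqref{eq:weak} gives $\mu_{s+r}(B)\ge(1-m\epsilon)\mu_s(B)-m\delta$
for all $r\le m$. Comparing the averages term by term, we see that $\cA'$
satisfies~\eqref{eq:weak} with parameters $(m\epsilon,m\delta)$. By the first
case, $\cA'$ has lookahead regret at least $kd/80$ on a sequence of length
$kd^2$. The lookahead regret of $\cA$ on the repeated sequence is exactly $m$
times as large. \qed

\subsection{Proof of Theorem~\ref{thm:price}}

The upper bounds are Theorem~\ref{thm:tsallis} and Part~1 of
Theorem~\ref{thm:mmw}. For the lower bounds, put
$d_0=\lfloor1/(1600\epsilon^2)\rfloor\ge1/(3200\epsilon^2)$.

Suppose that $n\epsilon^2\le1$, so that $\delta\le\epsilon/(5\sqrt n)$. Take
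\[
k=1,\qquad
d=\min\{n-1,d_0\}\ge\frac n{3200},\qquad
m=\Big\lfloor\frac1{40\epsilon\sqrt d}\Big\rfloor\ge1.
\]
Then $m\delta\le1/(200\sqrt{dn})\le1/(200d)$. Proposition~\ref{prop:hard} gives
the lower bound $md/80\ge\sqrt d/(6400\epsilon)=\Omega(\sqrt n/\epsilon)$.

Suppose that $n\epsilon^2\ge1$, so that $\delta\le\epsilon^2/5$. Take
\[
m=1,\qquad d=d_0,\qquad
k=\Big\lfloor\frac{\log n}{2\log(1/\epsilon)}\Big\rfloor\ge1.
\]
Then $(d+1)^k\le\epsilon^{-2k}\le n$, and the conditions
$\epsilon\le1/(40\sqrt d)$ and $\delta\le1/(200d)$ hold. The proposition gives
the lower bound $kd/80=\Omega(\log n/(\epsilon^2\log(1/\epsilon)))$. \qed

\subsection{Proof of Theorem~\ref{thm:cert}}

We first convert Proposition~\ref{prop:hard} into a bound on certificates.

\begin{lemma}
\label{lem:cert}
Let $k,d,L$ be positive integers with $(d+1)^k\le n$ and $kd^{5/2}\le L$, and let
$T\ge200L^2$. Then $\Cert_{n,T}(L)\ge d^{1/4}\sqrt{kL}/60$.
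\end{lemma}

\begin{proof}
Put $R=d^{1/4}\sqrt{kL}$ and $m=\lfloor d^{-3/4}\sqrt{L/k}\rfloor$. The
assumption $kd^{5/2}\le L$ gives
\[
m\ge1,\qquad R/2\le kmd\le R\le L,\qquad kmd^2\le L.
\]
Fix $\epsilon$, $\delta$ and an $(\epsilon,\delta)$-stable algorithm. In each of
three cases we exhibit a sequence with $L_T^*\le L$ on which the right side
of~\eqref{eq:lens} is at least $R/60$. Shorter sequences are padded with zero
losses, which changes neither $L_T^*$ nor $\Reg_T^+$.

If $\delta T\ge R$, the all-zero sequence suffices.

If $m\epsilon>1/(40\sqrt d)$, use $L$ copies of the loss $I$. Then
$2\epsilon L_T^*\ge L/(20m\sqrt d)\ge R/20$.

Otherwise $m\epsilon\le1/(40\sqrt d)$ and $md\delta\le R^2/T\le1/200$.
Proposition~\ref{prop:hard} gives a sequence of length $kmd^2\le L$, and hence
with $L_T^*\le L$, on which $3\Reg_T^+\ge3kmd/80\ge R/60$.
\end{proof}

\paragraph{The case $L\ge n^{5/2}$.}
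Lemma~\ref{lem:cert} with $k=1$ and $d=n-1$ gives the lower bound.
Theorem~\ref{thm:tsallis} with $\epsilon=n^{1/4}/\sqrt L\le1$ gives
\[
\Cert_{n,T}(L)\le2\epsilon L+12\sqrt n/\epsilon=14\,n^{1/4}\sqrt L.
\]

\paragraph{The case $L\le n^{5/2}$.}
Put $u=L/\log n\ge1$, $w=1+\log u$ and $K=(\log n)/w$, so that $L/K=uw$. We must
show that $\Cert_{n,T}(L)=\Theta(L^{3/5}K^{2/5})$.

For the upper bound, take $\epsilon=(uw)^{-2/5}/100$. Then $\epsilon\le1/100$ and
$\log(1/\epsilon)\ge2w/5$. Part~2 of Theorem~\ref{thm:mmw} gives
\[
\Cert_{n,T}(L)
\le5\epsilon L+\frac{63\log n}{\epsilon^{3/2}\log(1/\epsilon)}
=O\big(\epsilon L+K\epsilon^{-3/2}\big)
=O\big(L^{3/5}K^{2/5}\big).
\]

For the lower bound, suppose first that $K<2$. Take $k=1$ and
$d=\min\{n-1,\lfloor L^{2/5}\rfloor\}\ge L^{2/5}/2$. Lemma~\ref{lem:cert} gives
$\Omega(L^{3/5})$, which suffices.

If $K\ge2$, take $k=\lfloor K/2\rfloor\ge K/4$ and
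$d=\lfloor(L/k)^{2/5}\rfloor\ge1$. Since $L/k\le4uw$ and $\log w\le\log u$,
\[
\log(d+1)\le\log2+\tfrac25\log(4uw)\le\tfrac54+\tfrac45\log u\le2w.
\]
Hence $(d+1)^k\le e^{wK}=n$. Lemma~\ref{lem:cert} gives
$\Omega\big((L/k)^{1/10}\sqrt{kL}\big)=\Omega(L^{3/5}K^{2/5})$. \qed

\subsection{Proof of Corollary~\ref{cor:oco}}

All losses in this problem take values in $[0,1]$. We first check that the
conclusion of Proposition~\ref{prop:hard} holds for it with $k=1$, under the same
conditions on $\epsilon$ and $\delta$. In round $r$ of phase $i$, use the loss
\[
\tfrac14(x_i+c_rs_{ir})^2=\tfrac14c_r^2+\tfrac14\big(c_rs_{ir}h(x)+q(x)\big),
\qquad h(x)=2x_i,\quad q(x)=x_i^2.
\]
On the ball of radius $1/2$ we have $|h|\le1$ and $h^2=4q$, so
Lemma~\ref{lem:phase} gives~\eqref{eq:learner} as before. Let
$Y_i=\sum_rc_rs_{ir}$, and take the comparator with coordinates
$x_i^*=-\operatorname{sgn}(Y_i)/(3\sqrt d)$. It has norm $1/3$. Its expected
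total on the functions $c_rs_{ir}h+q$ in phase $i$ is
\[
-\frac{2\,\EE|Y_i|}{3\sqrt d}+\frac19\le-\frac19\le-\frac1{10}.
\]
This proves the case $m=1$, and the repetition argument is unchanged.

The proof of Lemma~\ref{lem:cert} now applies with $k=1$. In its second case,
replace the $L$ copies of $I$ by $4L$ copies of the constant loss $1/4$, obtained
from $z=0$ and $y=1$. The best certificate is therefore at least
$d^{1/4}\sqrt L/60$. \qed

\end{document}
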